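\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nb}{\operatorname{nb}}
\newcommand{\vol}{\operatorname{vol}}

\title{Almost-Linear Speedup of Multi-Token Random-Walk Learning on General Networks via Short Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-token random-walk (RW) learning, $m$ tokens walk independently on a network of $N$ nodes and exchange information only when they meet. Yeh and Chen proved lower bounds proportional to $N/m$ for the complete graph and asked about other topologies. For lazy symmetric walks, we determine exactly which networks obey this $N/m$ law up to factors $N^{o(1)}$. The law holds for all $1\le m\le N$ if and only if any two nodes are joined by a flow whose path lengths and congestion are $N^{o(1)}$. The criterion is the same for non-convex, convex, and strongly convex objectives, and it requires no spectral gap. It includes every graph of subpolynomial degree and diameter, whatever its bottlenecks. For routes of length $\ell$, the overhead above linear speedup is at most $\exp((\sqrt2+o(1))\sqrt{\ln N\ln\ell})$ when $\ell$ is superpolylogarithmic and subpolynomial, and the constant $\sqrt2$ is optimal. In contrast, the policies \textsc{Average-Gradient} and \textsc{Average-Model} can need $\Omega(N)$ iterations on these networks for every $m$.
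\end{abstract}

\section{Introduction}

Random-walk (RW) methods train a model by passing a token through a network, with one local update at each visited node \cite{mao,even}. A single token is slow, because it needs at least $N$ steps to see the data of $N$ nodes. Several tokens can collect data in parallel, provided that they combine what they learn \cite{hendrikx}.

Yeh and Chen \cite{yeh} studied the case in which tokens communicate only when they occupy the same node, and nodes retain nothing. They extended the single-token lower bounds of Even \cite{even} to $m$ tokens on the complete graph and found the scaling $N/m$. They left general topologies open. The main question is on which networks chance meetings make $m$ tokens about $m$ times faster than one.

The underlying spreading process has a long history. Its speed has been analyzed on lattices \cite{kesten,pettarin,lam}, random regular graphs \cite{cooper}, complete graphs \cite{huqK}, and cycles \cite{huqC}. For general graphs, the bounds we know use the meeting time of two walks \cite{dimitriou} or the mixing time \cite{clementi}. On a binary tree, or on two expanders joined by an edge, both times are $\Omega(N)$, so these bounds show no speedup at all. Gossip protocols can overcome bottlenecks \cite{censor}, but their nodes store messages and choose whom to call. Giakkoupis, Mallmann-Trenn, and Saribekyan \cite{gms} compared walks with and without storage at the nodes. They found a logarithmic advantage for storage and asked whether it can be polynomial.

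In this work, we characterize the networks that obey the $N/m$ law by a condition on flows. The contributions are as follows.
\begin{enumerate}
\item \textbf{A necessary and sufficient condition.} If any two nodes are joined by a flow with short paths and low congestion, then meetings alone give an almost-linear speedup (Theorem~\ref{thm:upper}). Conversely, every fast algorithm yields such flows, even if nodes may store information (Theorem~\ref{thm:converse}).
\item \textbf{The optimal overhead.} The subpolynomial loss in Theorem~\ref{thm:upper} is necessary, including the leading constant in its exponent (Theorem~\ref{thm:sharp}). This also determines the worst-case value of storage at the nodes, up to a constant in the exponent.
\item \textbf{A limit of averaging.} The two exchange policies of \cite{yeh} cannot beat the relaxation time of the walk, however many tokens are used (Proposition~\ref{prop:avg}).
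\end{enumerate}

The difficulty in the upper bound is that informed tokens leave, so a region that has been reached may lose the information again. We show that every network contains disjoint sets, called cores, in which meetings keep information alive. We then measure the distance between cores by the time needed to pass information between them. Distant cores can exchange only little token traffic, whereas short routes force such traffic. Comparing these facts at successive scales bounds all distances.

The construction of cores uses dependent random choice \cite{fox}. The traffic bound uses expander decomposition, which was applied to gossip in \cite{censor}. Spreading times of the form $\exp(\Theta(\sqrt{\ln N}))$ were found earlier for the frog model on trees, where uninformed particles do not move \cite{hermon,hjj}. Our lower-bound network also exploits information that leaves a route and is slow to return, as in \cite{hjj}.

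\section{Problem Formulation}

\subsection{Network Model}
The network has node set $\cV=\{1,\dots,N\}$. Throughout, $N$ exceeds an absolute constant, and all implicit constants are absolute. The $m$ tokens start at independent uniform nodes and move independently with transition matrix $P$. Token $i$ is at node $v_t^{(i)}$ at time $t$. An edge is a pair $e=\{u,v\}$ of distinct nodes with $P(e)\triangleq P(u,v)>0$.

\begin{assumption}\label{as:walk}
$P$ is symmetric and irreducible, and $P(u,u)\ge1/2$ for every $u$.
\end{assumption}

The last condition removes parity obstructions to meetings. The standard example is the lazy Metropolis--Hastings walk on a connected graph, with $P(u,v)=1/(2\max\{\deg u,\deg v\})$ on each edge. Assumption~\ref{as:walk} is in force in all results.

\subsection{Multi-Token Procedures and Convergence Time}
Node $u$ holds a differentiable function $f_u$, and the objective is $f=\frac1N\sum_uf_u$. We use the black-box model of \cite{yeh}, with initial point $x_0=0$.

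\begin{definition}[Multi-token procedure]
Each token carries a linear space of vectors, initially $\{0\}$. In one iteration, it first adds the gradients of the local function at vectors that it holds. Next, tokens at the same node replace their spaces by their joint span. Then all tokens move. In the variant \emph{with node storage}, each node also keeps a space, which is pooled with those of its visitors.
\end{definition}

As in \cite{even,yeh}, regularity is required only of $f$. The dimension is unrestricted and may be infinite.

\begin{assumption}\label{as:f}
The function $f$ is $L$-smooth and belongs to one of the following classes.
\begin{compactenum}[(i)]
\item Non-convex: $f(0)-\inf f\le\Delta$. Put $K_\epsilon=L\Delta/\epsilon$.
\item Convex: some minimizer has norm at most $B$. Put $K_\epsilon=\sqrt{LB^2/\epsilon}$.
\item Strongly convex: as in (ii), and $f$ is $\mu$-strongly convex, with $\kappa=L/\mu\ge2$ and $\epsilon\le\mu B^2/(4\kappa)$. Put $K_\epsilon=\sqrt\kappa\ln(LB^2/\epsilon)$.
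\end{compactenum}
In each case $K_\epsilon$ exceeds a sufficiently large absolute constant.
\end{assumption}

A point $x$ is an $\epsilon$-solution if $\|\nabla f(x)\|^2\le\epsilon$ in case (i), and if $f(x)-\min f\le\epsilon$ otherwise. With access to $\nabla f$, the optimal number of gradient evaluations is $\Theta(K_\epsilon)$ \cite{nesterov,carmon}.

Fix a class. Let $T_\epsilon(m)$ be the least $T$ for which some procedure, on every instance, gives at least one token an $\epsilon$-solution within $T$ iterations with probability at least $1/2$. The \emph{slowdown} relative to centralized optimization is
\[
S(m)\triangleq T_\epsilon(m)/K_\epsilon .
\]
With node storage we write $S^{\rm node}(m)$. Clearly $S^{\rm node}(m)\le S(m)$.

\subsection{Routability}
\begin{definition}[Routability]\label{def:route}
The matrix $P$ is \emph{$(\ell,W)$-routable} if any two distinct nodes are joined by a random path with at most $\ell$ edges that uses each edge $e$ with probability at most $WP(e)/N$.
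\end{definition}

The quantity $WP(e)/N$ is the expected traffic of $W$ tokens across $e$, in one direction and one step. The least $W$ for a given $\ell$ is the value of a linear program for flows. Every path uses an edge at its starting node, so Assumption~\ref{as:walk} forces $W\ge2N$. There are two basic examples.

\paragraph{Small degree and diameter}
Shortest paths show that the lazy Metropolis--Hastings walk on a graph of maximum degree $d_{\max}$ and diameter $D$ is $(D,2d_{\max}N)$-routable.

\paragraph{Rapid mixing}
If every entry of $P^t$ is at least $1/(2N)$, then $P$ is $(2t,4tN)$-routable. To see this, choose a uniform node and join both endpoints to it by $t$-step walks conditioned to end there. Each half has density at most $2$ relative to an unconditioned walk, which uses $e$ with probability at most $tP(e)$. This covers complete graphs and regular expanders of any degree.

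\section{Convergence-Time Bounds on General Graphs}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $P$ be $(\ell,W)$-routable, where $\ell\le N$ is an integer and $W\le N^3$. Let $1\le m\le W$. Then, in each class of Assumption~\ref{as:f},
\begin{equation}\label{eq:upper}
S(m)\le\frac Wm\,\Psi,
\end{equation}
where
\[
\ln\Psi=\sqrt{2\ln N\,\ln(\ell\ln^7N)}+O\bigl(\ln\ell+\sqrt{\ln N}\bigr).
\]
The bound is attained by a procedure that does not know $P$. With probability at least $1-1/N$, all of its tokens hold an $\epsilon$-solution after $(W/m)\Psi K_\epsilon$ iterations.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Converse]\label{thm:converse}
If $S^{\rm node}(m)\le s$ in one of the three classes, then $P$ is $(O(s),O(ms))$-routable. In particular, $S(m)=\Omega(N/m)$ on every network.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
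\end{proof}

\begin{corollary}[The $N/m$ law]\label{cor:law}
For a sequence of networks with $N\to\infty$, and for each of the three classes, the following are equivalent.
\begin{compactenum}[(a)]
\item $S(m)=(N/m)N^{o(1)}$, uniformly over $1\le m\le N$.
\item $S^{\rm node}(N)\le N^{o(1)}$.
\item $P$ is $(N^{o(1)},N^{1+o(1)})$-routable.
\end{compactenum}
\end{corollary}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Theorem~\ref{thm:converse}. Under (c) we have $\Psi=N^{o(1)}$, so the two theorems give the two inequalities in (a).
\end{proof}

We make three comments on these results.
\begin{compactenum}[(i)]
\item The law holds on every graph with $d_{\max}D=N^{o(1)}$. Up to $N^{o(1)}$, a binary tree is as good as the complete graph for every $m\le N$, although its relaxation time is of order $N$.
\item The speedup is due to meetings. A token that exchanges nothing is a system with $m=1$, and its slowdown is $\Omega(N)$.
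\item The routes appear only in the analysis. The tokens cannot steer, and the procedure never computes a route.
\end{compactenum}

\subsection{Optimality of the Overhead}

\begin{theorem}[Lower bound]\label{thm:sharp}
Let $\ln^7N\le\ell\le\sqrt N$ and $m=\lfloor N/10\rfloor$. There is an $(\ell,N\ln^5N)$-routable matrix on $N$ nodes for which, in each class,
\[
S(m)=\Omega\Bigl(\ell^{-7}\exp\sqrt{2\ln N\,\ln(\ell/\ln^5N)}\Bigr),
\]
whereas $S^{\rm node}(m)\le\ell^2\ln^{15}N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Thus, for $(\ln N)^{\omega(1)}\le\ell\le N^{o(1)}$, the best possible factor $\Psi$ in \eqref{eq:upper} is
\[
\exp\Bigl((\sqrt2+o(1))\sqrt{\ln N\ln\ell}\Bigr).
\]
For $\ell=\lceil\ln^7N\rceil$ it is $\exp(\Theta(\sqrt{\ln N\ln\ln N}))$, so no polylogarithmic version of Theorem~\ref{thm:upper} exists.

\begin{corollary}[Value of node storage]\label{cor:storage}
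If $m\le N$, $1\le s\le\sqrt N$, and $S^{\rm node}(m)\le s$, then
\[
S(m)\le\exp\Bigl(O\bigl(\sqrt{\ln N\,\ln(s\ln N)}\bigr)\Bigr).
\]
This is optimal up to the constant in the exponent for $\ln^{30}N\le s\le N^{c}$, where $c>0$ is a small absolute constant.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:converse} and then Theorem~\ref{thm:upper}. For optimality, take $\ell=(s/\ln^{15}N)^{1/2}$ in Theorem~\ref{thm:sharp}.
\end{proof}

\begin{remark}
With $\ell=N^\delta$ for small fixed $\delta$, Theorem~\ref{thm:sharp} gives a polynomial advantage for node storage. The network is weighted, whereas the question in \cite{gms} concerns unweighted graphs.
\end{remark}

\subsection{Best-Token and Mean-Token Losses}
Yeh and Chen distinguish the loss of the best token from the average loss of all tokens. Our lower bounds hold even if one token suffices, and Theorem~\ref{thm:upper} gives a solution to every token. Hence all bounds on $S(m)$ apply to both criteria.

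\section{Comparison with the Averaging Policies}

In the policies of \cite{yeh}, each token carries one model and takes gradient steps of size $\eta_t$. At a meeting, \textsc{Average-Gradient} uses the mean of the gradients, and \textsc{Average-Model} takes the mean of the updated models.

\begin{proposition}\label{prop:avg}
Let $\lambda$ be the second largest eigenvalue of $P$. There are scalar objectives $f_u(x)=\frac12(x-b_u)^2$, where the $b_u$ have mean $1$ and variance $1$, with the following property. For either policy with exact local gradients, every $m$, and all deterministic stepsizes $\eta_t\in[0,1]$,
\[
\E\Bigl[\frac1m\sum_{i=1}^mf(x_t^{(i)})-\min f\Bigr]\ge\frac{\lambda^{2t}}4 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

Consider two bounded-degree expanders of equal size joined by one edge. The test vector with values $\pm1$ on the two sides gives $\lambda\ge1-2/N$. Both policies therefore have expected mean-token error at least $1/8$ during the first $N/8$ iterations. On the same network, Theorem~\ref{thm:upper} reaches any fixed accuracy in $N^{1+o(1)}/m$ iterations for all $m\le N$.

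\section{Conclusion}
The $N/m$ scaling of multi-token RW learning extends far beyond the complete graph. Up to subpolynomial factors, it holds exactly on networks with short routes of low congestion, and we have determined the worst-case size of those factors. The results are asymptotic and concern iteration complexity. Our procedure lets a token carry up to $N$ gradients, as the black-box model permits. It remains open here whether tokens that carry only a few vectors can attain the same bound. On networks that require polynomially long routes, our upper and lower bounds do not match.

\begin{thebibliography}{99}
\bibitem{mao} X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin, ``Walkman: A communication-efficient random-walk algorithm for decentralized optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{even} M. Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{ICML}, 2023.
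\bibitem{hendrikx} H. Hendrikx, ``A principled framework for the design and analysis of token algorithms,'' in \emph{AISTATS}, 2023.
\bibitem{yeh} T. Yeh and X. Chen, ``Multi-token random-walk learning via meeting-triggered information exchange,'' arXiv:2610.14716.
\bibitem{kesten} H. Kesten and V. Sidoravicius, ``The spread of a rumor or infection in a moving population,'' \emph{Ann. Probab.}, vol. 33, 2005.
\bibitem{pettarin} A. Pettarin, A. Pietracaprina, G. Pucci, and E. Upfal, ``Tight bounds on information dissemination in sparse mobile networks,'' arXiv:1101.4609.
\bibitem{lam} H. Lam, Z. Liu, M. Mitzenmacher, X. Sun, and Y. Wang, ``Information dissemination via random walks in $d$-dimensional space,'' arXiv:1104.5268.
\bibitem{cooper} C. Cooper, A. Frieze, and T. Radzik, ``Multiple random walks in random regular graphs,'' \emph{SIAM J. Discrete Math.}, vol. 23, 2009.
\bibitem{huqK} R. Huq, B. Kami\'nski, A. Mashatan, P. Pra{\l}at, and P. Szufel, ``On broadcasting time in the model of travelling agents,'' arXiv:2003.08501.
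\bibitem{huqC} R. Huq and P. Pra{\l}at, ``Broadcasting on paths and cycles,'' arXiv:2011.12733.
\bibitem{dimitriou} T. Dimitriou, S. Nikoletseas, and P. Spirakis, ``The infection time of graphs,'' \emph{Discrete Appl. Math.}, vol. 154, 2006.
\bibitem{clementi} A. Clementi, R. Silvestri, and L. Trevisan, ``Information spreading in dynamic graphs,'' arXiv:1111.0583.
\bibitem{censor} K. Censor-Hillel, B. Haeupler, J. A. Kelner, and P. Maymounkov, ``Global computation in a poorly connected world: Fast rumor spreading with no dependence on conductance,'' arXiv:1104.2944.
\bibitem{gms} G. Giakkoupis, F. Mallmann-Trenn, and H. Saribekyan, ``How to spread a rumor: Call your neighbors or take a walk?'' arXiv:2006.02368.
\bibitem{fox} J. Fox and B. Sudakov, ``Dependent random choice,'' \emph{Random Structures Algorithms}, vol. 38, 2011.
\bibitem{hermon} J. Hermon, ``Frogs on trees?'' arXiv:1609.08738.
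\bibitem{hjj} C. Hoffman, T. Johnson, and M. Junge, ``Cover time for the frog model on trees,'' arXiv:1802.03428.
\bibitem{nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the notation
\[
\rho=\frac mN,\qquad g=\lceil\ln^2N\rceil,\qquad q=\bigl\lceil\sqrt{\log_2N}\bigr\rceil,\qquad U=2^q,\qquad \Xi=\ell U,\qquad \Lambda=256\,\ell g^3 .
\]
For large $N$ we have $g\le U$ and $\Lambda\le\ell\ln^7N$. A quantity is \emph{negligible} if it is at most $e^{-\Omega(g)}$. A sum of $N^{O(1)}$ negligible quantities is negligible. By Assumption~\ref{as:walk}, $P$ is positive semidefinite and doubly stochastic.

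Two elementary facts are used repeatedly. A nonnegative variable $Z$ satisfies $\Pr(Z>0)=\E Z/\E[Z\mid Z>0]$. A sum $Z$ of independent variables with values in $[0,1]$ satisfies the Chernoff bounds
\begin{equation}\label{eq:chernoff}
\Pr(Z<\tfrac12\E Z)\le e^{-\E Z/8},\qquad \Pr(Z>2\E Z+g)\le e^{-g}.
\end{equation}

\subsection{Reduction to Information Spreading}
Declare one token \emph{informed} at time $0$. Any token that shares a node with an informed token becomes informed and remains so. Let $\cF_t$ be generated by all positions up to time $t$.

\begin{proposition}\label{prop:spread}
Under the hypotheses of Theorem~\ref{thm:upper}, there is an integer
\[
\tau\le\Xi^{O(1)}\,\frac Wm\,\exp\sqrt{2\ln N\ln\Lambda}
\]
such that, except with negligible probability, every node is visited and every token is informed before time $\tau$.
\end{proposition}

We first deduce the theorem. Token $1$ runs gradient descent in the non-convex case and Nesterov's accelerated method otherwise. Every token keeps the latest query point that it has received. It evaluates local gradients at that point and labels them by node. At meetings, tokens share the latest query point and its labeled gradients. Once token $1$ has all $N$ gradients, it forms $\nabla f$ and issues the next query. After $O(K_\epsilon)$ queries it has an $\epsilon$-solution \cite{nesterov}, which it distributes in the same way. In the non-convex case it selects the query point with the smallest gradient.

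Divide time into blocks of three windows of length $\tau$. Call a block good if the conclusion of Proposition~\ref{prop:spread} holds in each window, for every choice of the initially informed token. In a good block, the current query reaches all tokens, then all nodes are visited, and then all gradients reach token $1$, unless it has already advanced. So each good block completes at least one query, or distributes the final answer.

By stationarity, a block is bad with negligible probability. By Markov's inequality, at least half of any prescribed number of blocks are good with probability at least $1-1/N$. Thus $O(\tau K_\epsilon)$ iterations suffice. This proves the theorem, since $\ln\Xi=O(\ln\ell+\sqrt{\ln N})$.

It remains to prove Proposition~\ref{prop:spread}. In the rest of this appendix, $x,y,z,w$ denote nodes.

\subsection{Transition Probabilities and the Case of Few Tokens}
Put $G(T)=\sum_{0\le t<T}\max_{x,y}P^t(x,y)$.

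\begin{lemma}\label{lem:heat}
If $P$ is $(\ell,W)$-routable, then
\[
\Bigl|P^t(x,y)-\frac1N\Bigr|\le\frac{\ell W}{N(t+1)},\qquad G(T)\le\frac{T+\ell W(1+\ln T)}N .
\]
\end{lemma}
\begin{proof}
After erasing loops, the paths of Definition~\ref{def:route} are simple. Cauchy--Schwarz along a path, followed by expectation, gives for every $\phi:\cV\to\mathbb R$
\[
(\phi(x)-\phi(y))^2\le\frac{\ell W}N\sum_{\{z,w\}}P(z,w)(\phi(z)-\phi(w))^2=\frac{\ell W}N\langle\phi,(I-P)\phi\rangle .
\]
Take $\phi=\sum_{t\ge0}(P^t(x,\cdot)-1/N)$. It has mean zero, and $\langle\phi,(I-P)\phi\rangle=\phi(x)$. Choosing $y$ with $\phi(y)\le0$ gives $\phi(x)\le\ell W/N$. The terms $P^t(x,x)-1/N$ are nonnegative and nonincreasing, which proves the first bound for $x=y$. It extends to $x\ne y$ because $P^t-\one\one^\top/N$ is positive semidefinite. Summation gives the second bound.
\end{proof}

Let $c_0\ge4$ be an absolute constant to be chosen below. Suppose first that $m<\Xi^{c_0}$, and put $T=\lceil2\ell W\rceil$. Fix the trajectory of one token, or a constant trajectory. Another token, started anywhere, coincides with it at least $T/(2N)$ times in expectation during $[T,2T)$. Given a coincidence, the expected number is at most $G(T)$. So a coincidence has probability at least $T/(2NG(T))\ge1/g$. After $g^2$ repetitions, all pairs have met and all nodes have been visited, except with negligible probability. Since $2Tg^2\le\Xi^{O(1)}W/m$, this case is complete. From now on, $m\ge\Xi^{c_0}$.

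\subsection{Construction of Cores}

\begin{lemma}\label{lem:cores}
There is $\gamma=U^{-O(1)}\le1$, depending only on $N$, with the following property. For every integer $h\ge1$, with $H=8Uh$, there are disjoint nonempty sets $C_a\subseteq\cV$, called \emph{cores}, and integers $T_a\in[h,H]$ such that
\begin{equation}\label{eq:core}
P^t(x,y)\ge\frac\gamma{|C_a|}\qquad(x,y\in C_a,\ T_a\le t\le3T_a).
\end{equation}
From every node, the walk reaches a core within $gH$ steps with probability at least $1/2$.
\end{lemma}
\begin{proof}
We choose cores one at a time. Let $Q$ be the restriction of $P$ to the nodes not yet covered. It is positive semidefinite. Stop if no node remains or if $\|Q\|^{2Uh}<1/2$. In the latter case, the probability of avoiding the cores for $gH$ steps is at most $\sqrt N\|Q\|^{gH}\le1/2$. Otherwise we find a new core among the uncovered nodes.

\emph{A scale of slow decay.} Let $M(t)$ be the largest entry of $Q^t$. It is attained on the diagonal. The trace of $Q^{2Uh}$ is at least $1/2$, so $M(2^{q+1}h)\ge1/(2N)\ge U^{-(q+1)}$. Hence $M(2t)\ge M(t)/U$ for some $t\in\{h,2h,\dots,2^qh\}$. Write $M=M(t)$, and choose $z$ with $Q^{2t}(z,z)\ge M/U$. The measure $\nu=Q^t(z,\cdot)$ has mass at most $1$ and atoms at most $M$. By the spectral theorem and Cauchy--Schwarz,
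\[
\sum_{x,y}\nu(x)Q^t(x,y)\nu(y)=Q^{3t}(z,z)\ge\frac{Q^{2t}(z,z)^2}{Q^t(z,z)}\ge\frac M{U^2}.
\]
Put $\delta=1/(2U^2)$ and $\nb(x)=\{y:Q^t(x,y)\ge\delta M\}$. The last display gives $\sum_w\nu(w)\nu(\nb(w))\ge\delta$.

\emph{Dependent random choice.} Call a pair $(x,y)$ poor if $\nu(\nb(x)\cap\nb(y))<\delta^2/16$. Let $\pi(w)$ be the $\nu\otimes\nu$ mass of the poor pairs inside $\nb(w)$. Then $\sum_w\nu(w)\pi(w)\le\delta^2/16$, so Cauchy--Schwarz gives
\[
\sum_w\nu(w)\bigl[\nu(\nb(w))^2-8\pi(w)\bigr]\ge\delta^2/2 .
\]
Thus some $A=\nb(w)$ has $\nu(A)\ge\delta/2$ and $\pi(w)\le\nu(A)^2/8$. Let $C$ consist of those $x\in A$ whose poor partners in $A$ have mass at most $\nu(A)/4$. Markov's inequality gives $\nu(C)\ge\nu(A)/2$, and hence $|C|\ge\delta/(4M)$.

If $(x,x')$ is not poor, it has at least $\delta^2/(16M)$ common neighbors, so $Q^{2t}(x,x')\ge\delta^4M/16$. For $x,y\in C$, the nodes that form a poor pair with neither have mass at least $\nu(A)/2$. There are at least $\delta/(4M)$ of them. Therefore
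\[
P^{4t}(x,y)\ge\frac{\delta}{4M}\Bigl(\frac{\delta^4M}{16}\Bigr)^2\ge\frac{\gamma_0}{|C|},\qquad \gamma_0=\frac{\delta^{10}}{4096}.
\]

\emph{An interval of times.} Put $T=8t$. The quantity $\langle\one_C,P^s\one_C\rangle$ is nonincreasing in $s$. For $T\le s\le3T$ and $x,y\in C$, it follows that
\[
P^s(x,y)\ge\frac{\gamma_0^2}{|C|^2}\langle\one_C,P^{s-8t}\one_C\rangle\ge\frac{\gamma_0^2}{|C|^2}\langle\one_C,P^{16t}\one_C\rangle\ge\frac{\gamma_0^6}{|C|}.
\]
Take $\gamma=\gamma_0^6$.
\end{proof}

Choose $c_0$ so that $\beta\triangleq\Xi^{c_0-1}\ge(g/\gamma)^{20}$. Apply Lemma~\ref{lem:cores} with $h=\lceil\Xi^{c_0}W/m\rceil$, and put $k_a=\lfloor\gamma^4\rho|C_a|/64\rfloor$. Since $m\ge\Xi^{c_0}$ and $\ln H=O(\ln N)$, Lemma~\ref{lem:heat} gives the first of the inequalities
\begin{equation}\label{eq:params}
G(T_a)\le\frac{\rho T_a}\beta,\qquad \rho|C_a|\ge\gamma\beta,\qquad k_a\ge\frac{\gamma^4\rho|C_a|}{128}\ge\sqrt\beta .
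\end{equation}
The largest entry of $P^t$ is nonincreasing in $t$, so $\gamma/|C_a|\le G(T_a)/T_a$. This gives the other two.

A stationary token visits a given node before time $T_a$ with probability at least $T_a/(NG(T_a))\ge\beta/m$. Hence all nodes are visited before time $H$, except with negligible probability. It remains to inform all tokens.

\subsection{Cores Retain Information}

\begin{lemma}\label{lem:growth}
Suppose that at time $s$ the core $C_a$ contains at least $\rho|C_a|/2$ tokens, of which at least $j$ are informed, where $1\le j\le k_a$. Conditionally on $\cF_s$, the following hold.
\begin{compactenum}[(i)]
\item For each $t\in[3T_a,4T_a]$, the core contains at least $\min\{k_a,j\sqrt\beta\}$ informed tokens at time $s+t$, except with probability $e^{-\gamma^2j/8}$ plus a negligible term.
\item If $j=k_a$, any given token in the core at time $s$ is informed by time $s+2T_a$ with probability at least $\gamma^3/16$.
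\end{compactenum}
\end{lemma}
\begin{proof}
Take $s=0$ and drop the index $a$. Call $j$ of the informed tokens in $C$ leaders. The other tokens in $C$ are followers, and there are at least $\rho|C|/4$ of them. By \eqref{eq:core}, we may construct the walks so that each leader is independently \emph{fresh} with probability $\gamma$, and a fresh leader is uniform on $C$ at time $T$.

Let $O$ be the total time that fresh leaders spend in $C$ during $[T,2T)$. Each leader contributes at most $T$. Its mean contribution is at least $\gamma^2T$, because $\langle\one_C,P^t\one_C\rangle\ge\gamma|C|$ for $t\le T$. By \eqref{eq:chernoff},
\begin{equation}\label{eq:occ}
O\ge\gamma^2Tj/2
\end{equation}
except with probability $e^{-\gamma^2j/8}$.

For a node $x$ and a time $t\in[T,2T)$, define
\[
Y(x,t)=\sum_{i\text{ fresh}}\ \sum_{t\le t'<2T}P^{t'-t}\bigl(x,v_{t'}^{(i)}\bigr).
\]
Each leader contributes at most $G(T)$. From time $T$ on, the law of a fresh leader has all atoms at most $1/|C|$. Its mean contribution is therefore at most $T/|C|$. By \eqref{eq:chernoff} and \eqref{eq:params}, except with negligible probability,
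\begin{equation}\label{eq:Y}
Y(x,t)\le\frac{2jT}{|C|}+\frac{g\rho T}\beta\qquad\text{for all }x,t.
\end{equation}

Condition on leader trajectories and freshness indicators that satisfy \eqref{eq:occ} and \eqref{eq:Y}. The followers remain independent. For one follower, let $Z$ count the pairs $(i,t)$ such that it meets the fresh leader $i$ inside $C$ at time $t\in[T,2T)$. By \eqref{eq:core}, $\E Z\ge\gamma O/|C|$. If the first such meeting is at $(x,t)$, the conditional mean of $Z$ is at most $Y(x,t)$. Hence
\[
\Pr(Z>0)\ge\frac{\gamma^3}8\min\Bigl\{1,\frac{j\beta}{g\rho|C|}\Bigr\}.
\]
For $j=k$ the minimum equals $1$, and \eqref{eq:occ} fails with negligible probability. This proves (ii).

Now fix $t\in[3T,4T]$. After its first such meeting, the follower is informed. By \eqref{eq:core}, it is in $C$ at time $t$ with probability at least $\gamma$. So the number of informed tokens in $C$ at time $t$ dominates a sum of independent indicators with mean at least
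\[
\frac{\gamma^4}{32}\min\{\rho|C|,\,j\beta/g\}\ge2\min\{k,j\sqrt\beta\}\ge g .
\]
Now (i) follows from \eqref{eq:chernoff}.
\end{proof}

Let $\tau_a$ be the first time at which $C_a$ contains at least $k_a$ informed tokens. Let $\zeta$ be the first time $t$ at which, for some $a$, one of the following occurs:
\begin{compactitem}
\item $C_a$ contains fewer than $\rho|C_a|/2$ tokens;
\item $t\ge\tau_a+9H$ and $C_a$ contains fewer than $k_a$ informed tokens.
\end{compactitem}
At a given time, the first event has negligible probability by stationarity and \eqref{eq:chernoff}. For the second, apply Lemma~\ref{lem:growth}(i) with $j=k_a$, and note that every integer at least $9T_a$ is a sum of integers from $[3T_a,4T_a]$. A union bound shows that
\begin{equation}\label{eq:zeta}
\Pr(\zeta\le N^c)\text{ is negligible for every fixed }c.
\end{equation}

Put $\sigma_a=\min\{\tau_a,\zeta\}$, and call core $a$ \emph{lit} from time $\sigma_a$ on. Thus all cores count as lit once $\zeta$ has occurred. This convention makes the estimates below valid for every history.

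If an informed token is in $C_a$ at a stopping time $s$, then
\begin{equation}\label{eq:ignite}
\Pr(\sigma_a\le s+3gH\mid\cF_s)\ge\gamma^2/20 .
\end{equation}
Indeed, apply Lemma~\ref{lem:growth}(i) repeatedly with $t=3T_a$. The first application, with $j=1$, succeeds with probability at least $\gamma^2/10$. Later applications have $j\ge\sqrt\beta$ and fail with negligible probability. At most $g$ applications are needed. If the hypothesis on the total number of tokens ever fails, then $\zeta$ has occurred and the core is already lit.

\subsection{Traffic Between Cores}
Whenever a walk is in a core, \emph{mark} that time independently with probability $1/H$. Marks are used only in the analysis. An \emph{excursion} is the part of a walk between two consecutive marks. For a stationary walk, define the traffic
\[
c(a,b)=m\Pr(\text{time $0$ is marked in }C_a,\text{ and the next mark is in }C_b).
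\]
Reversibility gives $c(a,b)=c(b,a)$. We extend $c$ additively to sets of cores. Let $\omega_x$ be the law of the core containing the first mark, at a time $t\ge0$, of a walk started at $x$. Then
\begin{equation}\label{eq:traffic}
c(a,b)=\frac\rho H\sum_{x\in C_a}\sum_yP(x,y)\,\omega_y(b).
\end{equation}

Marks occur quickly. For a walk started in $C_a$, the number of marks during $[T_a,2T_a)$ has mean at least $\gamma/(8U)$. Its mean given that it is positive is at most $2$. By Lemma~\ref{lem:cores}, a walk from any node is therefore marked within $(g+2)H$ steps with probability at least $\gamma/(32U)$. So there is $H'=\Xi^{O(1)}h$ such that the wait for the next mark exceeds $H'$ with probability at most $e^{-g}$.

\begin{lemma}\label{lem:transfer}
There is an integer $\Gamma=\Xi^{O(1)}$ with the following property. Let $r$ be an integer with $\Gamma h\le r\le e^{g/2}$, and let $\cA,\cB$ be sets of cores with $c(\cA,\cB)\ge\Gamma/r$. If all cores of $\cA$ are lit at time $s$, then some core of $\cB$ is lit at time $s+r$ with conditional probability at least $1-e^{-g}$.
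\end{lemma}
\begin{proof}
Let $c'$ be the part of $c$ due to excursions of length at most $H'$. Then $c'(\cA,\cB)\ge c(\cA,\cB)-me^{-g}\ge\Gamma/(2r)$.

At time $s'=s+9H$, either $\zeta$ has occurred and we are done, or each $C_a$ with $a\in\cA$ contains at least $k_a$ informed tokens. Select $k_a$ of them in each such core. The selected tokens are distinct, because cores are disjoint.

For a token selected in $C_a$, let $Z$ count its excursions that start in $C_a$ during $[s'+T_a,s'+2T_a)$ and end in a core of $\cB$ within $H'$ steps. By \eqref{eq:core} and \eqref{eq:traffic},
\[
\E Z\ge\frac{\gamma T_a}{\rho|C_a|}\,c'(a,\cB).
\]
The first such excursion ends at a stopping time. From that time on, the expected number of marks in the window is at most $1+T_a/H\le2$. Hence $\Pr(Z>0)\ge\E Z/3$.

By \eqref{eq:params}, the sum of these probabilities over the selected tokens is at least $\gamma^5h\Gamma/(800r)$. The tokens are independent and $h\Gamma/r\le1$. So an informed token visits a core of $\cB$ by time $s'+2H+H'$ with probability $\Omega(\gamma^5h\Gamma/r)$. Apply \eqref{eq:ignite} at the first such visit from time $s'$ on.

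We obtain a trial of length $\Xi^{O(1)}h$ that lights a core of $\cB$ with conditional probability $\Omega(\gamma^7h\Gamma/r)$. Its length does not depend on $\Gamma$. The cores of $\cA$ stay lit, so the trial can be repeated for $r$ steps. All trials fail with probability at most $e^{-g}$ if $\Gamma$ is a sufficiently large power of $\Xi$.
\end{proof}

\subsection{Distant Cores Exchange Little Traffic}
Let $d(a,b)\in[0,\infty]$ be the least number such that, for every time $s$,
\[
\E[(\sigma_b-s)_+\mid\cF_s]\le d(a,b)\quad\text{on }\{\sigma_a\le s\},
\]
and the same holds with $a$ and $b$ interchanged. The inequality extends to finite stopping times. Conditioning at $\max\{s,\sigma_b\}$ proves the triangle inequality. So $d$ is a deterministic pseudometric on the cores, possibly with infinite values. If $r\ge d(a,b)$ is a positive integer, repeated use of Markov's inequality gives
\begin{equation}\label{eq:tail}
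\Pr(\sigma_b>s+2gr\mid\cF_s)\le2^{-g}\quad\text{on }\{\sigma_a\le s\}.
\end{equation}
Let $n(r)$ be the least number of classes in a partition of the cores into classes of $d$-diameter at most $r$.

\begin{lemma}\label{lem:few}
For every integer $r$ with $\Gamma h\le r\le e^{g/2}$,
\[
\sum_{(a,b):\,d(a,b)>8g^3r}c(a,b)\le\frac{g\Gamma\,n(r)}r .
\]
\end{lemma}
\begin{proof}
Call the pairs in the sum long, and let $\Phi$ be the sum. Fix a partition into $n=n(r)$ classes. Suppose that $\Phi/n>g\Gamma/r$. Form a weighted graph on the classes, in which $c^*(X,X')$ is the traffic of long pairs from $X$ to $X'$. It has no loops. Give each class the volume
\[
\vol(X)=\sum_{X'}c^*(X,X')+\Phi/n .
\]
The total volume is $2\Phi$.

\emph{An expanding piece.} Start with all classes in one piece. Whenever a piece has a cut whose weight is less than $1/g$ times the volume of its smaller side, split it. A class lies on the smaller side at most $\log_2(2n)$ times. So the total weight cut is at most $2\Phi\log_2(2n)/g$, which is less than the total edge weight $\Phi/2$. Some final piece $\cU$ therefore contains a long pair. Every nonempty proper subset $\cX$ of $\cU$ satisfies
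\begin{equation}\label{eq:expand}
c^*(\cX,\cU\setminus\cX)\ge\frac1g\min\{\vol(\cX),\vol(\cU\setminus\cX)\}\ge\frac\Gamma r .
\end{equation}

\emph{Spreading in the piece.} Suppose that a core in $\cU$ is lit. By \eqref{eq:tail}, its whole class is lit after $2gr$ steps, except with negligible probability. We now proceed in phases. At the start of a phase, let $\cX\ne\cU$ be the set of fully lit classes of $\cU$.

Arrange the other classes into groups. A class $X$ with $c^*(\cX,X)\ge\Gamma/r$ forms its own group. Combine the rest greedily into groups whose weight from $\cX$ lies in $[\Gamma/r,2\Gamma/r)$, leaving weight less than $\Gamma/r$ unused. By \eqref{eq:expand}, there is at least one group, so the groups carry at least half of the weight of the cut. Every class in a group has volume at least the weight of that group. For a singleton this follows from the first term of the volume, and otherwise from $\Phi/n\ge2\Gamma/r$.

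By Lemma~\ref{lem:transfer} and \eqref{eq:tail}, every group contains a fully lit class after $r+2gr$ steps, except with negligible probability. Thus one phase increases the lit volume by at least
\[
\frac1{2g}\min\{\vol(\cX),\vol(\cU\setminus\cX)\}.
\]
All nonzero volumes lie between $\Phi/n$ and $2\Phi$. Hence $O(g\ln(2n))\le g^2$ phases light all of $\cU$.

We have shown that, after any history in which a core of $\cU$ is lit, all cores of $\cU$ are lit within $4g^3r$ steps with probability at least $1/2$. Repeating the attempt shows that all distances in $\cU$ are at most $8g^3r$. This contradicts the presence of a long pair.
\end{proof}

\subsection{Short Routes Force Traffic Between Distant Cores}

\begin{lemma}\label{lem:many}
Let $R>0$, and let $o,o'$ be cores with $d(o,o')\ge8\ell R$. Call a pair $(a,b)$ \emph{critical for $o$} if $d(a,b)>R$ and $\min\{d(o,a),d(o,b)\}<8\ell R$. Then the total traffic $\Phi_o$ of the critical pairs is at least $1/(8H)$.
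\end{lemma}
\begin{proof}
Suppose that $\Phi_o<1/(8H)$. Define
\[
\psi(a)=\min\Bigl\{1,\frac{d(o,a)}{8\ell R}\Bigr\},\qquad \bar\psi(x)=\sum_a\omega_x(a)\psi(a).
\]
If $(a,b)$ is not critical, then $|\psi(a)-\psi(b)|\le1/(8\ell)$.

For $b\ne a$, formula \eqref{eq:traffic} gives $c(a,b)\ge(\rho/H)\sum_{x\in C_a}\omega_x(b)$. Since $\rho|C_a|\ge1$, each core $C_a$ has a node $x$ with $\omega_x\{b:(a,b)\text{ is critical}\}\le1/8$. At this node $|\bar\psi(x)-\psi(a)|\le1/4$. Taking $a=o$ and $a=o'$ gives two nodes at which the values of $\bar\psi$ differ by at least $1/2$.

Call an edge $\{x,y\}$ \emph{steep} if $|\bar\psi(x)-\bar\psi(y)|\ge1/(2\ell)$. Every path with at most $\ell$ edges between these two nodes contains a steep edge. Routability therefore gives
\[
\sum_{e\text{ steep}}P(e)\ge N/W .
\]
For a steep edge $\{x,y\}$, a pair drawn from $\omega_x\otimes\omega_y$ is critical with probability at least $1/(2\ell)-1/(8\ell)\ge1/(4\ell)$.

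Consider a stationary walk indexed by all integers, and call an excursion critical if its two end cores form a critical pair. Suppose that the step from time $0$ to time $1$ goes from $x$ to $y$. By reversibility and the Markov property, the end cores of the excursion containing this step have law $\omega_x\otimes\omega_y$. So this step is steep and lies in a critical excursion with probability at least $1/(2\ell W)$. Sum over the starting time of that excursion and use stationarity. This gives
\begin{equation}\label{eq:transport}
\E\bigl[J\,\one\{\text{a critical excursion starts at time }0\}\bigr]\ge\frac1{2\ell W},
\end{equation}
where $J$ is the number of steep steps in the excursion.

To bound $J$, start a walk $X_t$ at any node. Let $M_t=\bar\psi(X_t)$ if there is no mark before time $t$. Otherwise let $M_t$ be the value of $\psi$ at the core of the first mark. By the definition of $\omega$, this is a martingale with values in $[0,1]$. The expected sum of its squared increments is at most $1$. Hence the expected number of steep steps before the first mark is at most $4\ell^2$.

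Markov's inequality and the strong Markov property now give $\Pr(J>1+8\ell^2j)\le2^{-j}$ for all integers $j\ge1$, where the extra $1$ accounts for the first step. So values $J>9\ell^2g$ contribute a negligible amount to \eqref{eq:transport}. The other values contribute at most $9\ell^2g\,\Phi_o/m$. Since $\ell W\le N^4$, it follows that
\[
\Phi_o\ge\frac m{36\ell^3gW}\ge\frac1{8H},
\]
where the last step uses $H\ge\Xi^4W/m$. This is a contradiction.
\end{proof}

\subsection{Completing the Proof of Proposition~\ref{prop:spread}}
Put $r_0=16g\Gamma H=\Xi^{O(1)}W/m$. Let $r$ be an integer in $[r_0,e^{g/2}]$, and put $R=8g^3r$. Choose a maximal set $\mathcal O$ of cores with pairwise distances at least $16\ell R$. Assigning every core to a nearest member of $\mathcal O$ gives classes of diameter at most $32\ell R=\Lambda r$. Thus $n(\Lambda r)\le|\mathcal O|$.

If $|\mathcal O|\ge2$, then Lemma~\ref{lem:many} applies to each $o\in\mathcal O$. The open balls of radius $8\ell R$ around these cores are disjoint, so a pair is critical for at most two of them. Lemma~\ref{lem:few} gives $|\mathcal O|/(8H)\le2g\Gamma n(r)/r$. In either case,
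\[
n(\Lambda r)\le\max\Bigl\{1,\ \frac{r_0}r\,n(r)\Bigr\}.
\]
Since $n(r_0)\le N$, induction yields
\[
n(\Lambda^jr_0)\le\max\bigl\{1,\ N\Lambda^{-j(j-1)/2}\bigr\}.
\]
For $j=\lceil\sqrt{2\ln N/\ln\Lambda}\rceil+1$ the right side equals $1$. Hence all distances between cores are at most
\[
r^*\triangleq\Lambda^jr_0\le r_0\Lambda^2\exp\sqrt{2\ln N\ln\Lambda}.
\]
All radii used are $N^{O(1)}\le e^{g/2}$, as required.

The following events now occur in turn, each except with negligible probability.
\begin{compactenum}[(i)]
\item Some core is lit within $\Xi^{O(1)}h$ steps. This follows by repeated use of Lemma~\ref{lem:cores} and \eqref{eq:ignite} for the initially informed token.
\item All cores are lit after a further $2gr^*$ steps, by \eqref{eq:tail}.
\item After a further $\Xi^{O(1)}h$ steps, every token is informed or $\zeta$ has occurred. Indeed, after $9H$ steps each $C_a$ contains at least $k_a$ informed tokens until time $\zeta$. A given token reaches a core within $gH$ steps with probability at least $1/2$. Lemma~\ref{lem:growth}(ii) then applies, and this attempt can be repeated.
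\end{compactenum}
The total time is $N^{O(1)}$, so \eqref{eq:zeta} excludes $\zeta$. It is also at most $\Xi^{O(1)}(W/m)\exp\sqrt{2\ln N\ln\Lambda}$. This proves Proposition~\ref{prop:spread} and Theorem~\ref{thm:upper}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\subsection{Sequential Coordinate Revelation}
A \emph{token path} is a sequence of nodes $z_s,\dots,z_t$ such that, for each $s\le i<t$, some token is at $z_i$ at time $i$ and at $z_{i+1}$ at time $i+1$. With node storage, we also allow $z_{i+1}=z_i$ when no token is present.

\begin{lemma}\label{lem:chain}
There is an integer $n_0=\Omega(K_\epsilon)$ with the following property. For any distinct nodes $u,w$, there is an instance on which an $\epsilon$-solution cannot be obtained until $n_0$ token paths from $u$ to $w$ have occurred in disjoint sets of time steps.
\end{lemma}
\begin{proof}
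We split the standard hard functions between two nodes, as in \cite{scaman,even,yeh}. The functions in \cite[Theorems 2.1.7 and 2.1.13]{nesterov} and \cite{carmon} give, for each class, an objective
\[
f(x)=\alpha\|x\|^2+\phi_1(x_1)+\sum_{j\ge2}\phi_j(x_{j-1},x_j),\qquad\alpha\ge0,
\]
with two properties. First, $\nabla\phi_j(0,0)=0$ for $j\ge2$. Second, no vector supported on the first $k$ coordinates is an $\epsilon$-solution, where $k=\Omega(K_\epsilon)$.

Let $f_u$ be $N$ times the sum of the quadratic term and the odd-indexed terms. Let $f_w$ be $N$ times the sum of the even-indexed terms. All other local functions are zero. If $x$ is supported on the first $j-1$ coordinates, every local gradient at $x$ is supported on the first $j$. Its $j$th coordinate can be nonzero only at the owner of $\phi_j$.

Let $s_j$ be the first iteration in which a vector with a nonzero coordinate of index at least $j$ is created. For $j\ge2$, this happens at the owner of $\phi_j$, to a token that already holds a vector with nonzero coordinate $j-1$. Trace possession of such a vector backwards through moves and exchanges. It originates at the owner of $\phi_{j-1}$, at a time in $[s_{j-1},s_j)$. So there is a token path between the two owners within $[s_{j-1},s_j]$. The even indices $j\le k$ give $n_0=\lfloor k/2\rfloor$ paths as claimed.
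\end{proof}

\subsection{Extracting the Routes}
Suppose that $T\le sK_\epsilon$ iterations suffice, and fix $u\ne w$. With probability at least $1/2$, the $n_0$ paths of Lemma~\ref{lem:chain} occur within $T$ steps. At least half of them then have at most $2T/n_0$ steps. Condition on this event, and choose one of the short paths uniformly.

Without conditioning, the expected number of token crossings of an edge $e$ in $T$ steps is $2TmP(e)/N$. The paths use disjoint time steps. Hence the chosen path uses $e$ with probability at most
\[
2\cdot\frac2{n_0}\cdot\frac{2TmP(e)}N .
\]
So $P$ is $(2T/n_0,\,8mT/n_0)$-routable, and $T/n_0=O(s)$. Finally, $W\ge2N$ gives $s=\Omega(N/m)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{The Network}
Keep $g=\lceil\ln^2N\rceil$, and put
\[
k=\lfloor\ell/g^2\rfloor,\qquad p=\frac1{16g^2},\qquad M_j=g^3k^{j-1},\qquad r=\max\Bigl\{0,\Bigl\lfloor\sqrt{2\ln N/\ln k}\Bigr\rfloor-6\Bigr\}.
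\]
Then $k\ge g$ and $k\ge\ell/\ln^5N$. An edge with transition probability $p$ is called \emph{plain}.

We define networks $F_j$, each with a left and a right terminal joined by a path of plain edges, its \emph{spine}. The network $F_0$ is a single plain edge. For $j\ge1$, the spine of $F_j$ has $kg+1$ interior nodes, called \emph{hubs}. Each hub has its own $M_j$ copies of $F_{j-1}$, attached as follows.
\begin{compactitem}
\item The hub is joined to the left terminal of each copy by a \emph{spoke}, with transition probability $1/(4M_j)$.
\item The right terminals of these copies are the leaves of a balanced binary tree of plain edges.
\end{compactitem}
We have $|F_j|\le4kgM_j|F_{j-1}|\le k^{j+5}|F_{j-1}|$. For $r\ge1$ this gives $|F_r|\le k^{(r+6)^2/2}\le N$. Take $F_r$, and attach the remaining nodes to its left terminal as a balanced binary tree of plain edges. Put all unused transition probability on the diagonal. Assumption~\ref{as:walk} holds, and a token at a hub stays there with probability at most $3/4$.

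\subsection{Routability}
Consider a node on the spine of one of the copies attached to a hub, or in the binary tree of that hub. Move along plain edges, through the tree, to the left terminal of a uniformly chosen copy. Then take its spoke to the hub. This uses at most $3kg$ edges, and it uses each spoke with probability $1/M_j$.

Repeating this step leads to the spine of $F_r$. To join two nodes, connect their two routes along that spine. The resulting path has at most $(6r+3)kg\le\ell$ edges. It uses a spoke $e$ with probability at most $2/M_j=8P(e)$. For a plain edge, $1=16g^2P(e)$. Hence $P$ is $(\ell,16g^2N)$-routable, and $16g^2\le\ln^5N$.

\subsection{Crossing Is Slow Without Node Storage}
Fix a window of $N$ steps. Call a configuration \emph{regular} if no node contains more than $g$ tokens and, for each hub of each copy of $F_j$, the $M_j$ attached left terminals contain at most $M_j/4$ tokens in total. Since $m\le N/10$ and $M_j\ge g^3$, Chernoff bounds show that all configurations in the window are regular, except with negligible probability.

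If a hub contains $n_t\ge1$ tokens in a regular configuration, then
\[
\E[n_{t+1}\mid\cF_t]\le\tfrac34n_t+\tfrac1{16}+2gp\le\tfrac78n_t .
\]
Iterating shows that, except with negligible probability, no hub is occupied at $g$ consecutive times in the window. A token path must then leave each hub within $g$ steps of its arrival.

A \emph{move} from a hub of $F_j$ consists of a wait of fewer than $g$ steps, followed by one of two actions. The first is a step to an adjacent hub. The second is a step along a spoke, followed by a return along the same spoke within $k^{j-1}$ steps.

Given a regular present configuration and any past, a specified directed edge $e$ is crossed in the next step with probability at most $gP(e)$. These bounds multiply for specified crossings at distinct times. Their sum over all choices of edges and times for one move is at most
\[
g\Bigl(2gp+M_j\cdot\frac g{4M_j}\cdot k^{j-1}\cdot\frac g{4M_j}\Bigr)=\frac18+\frac1{16}<\frac14 .
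\]
For $g$ consecutive moves from a given hub and time, the sum is at most $4^{-g}$. So, except with negligible probability, no token path in the window makes $g$ consecutive moves.

A \emph{traversal} of a copy of $F_j$ is a token path inside that copy from its left to its right terminal, with no intermediate visit to either. On the events above, we claim that every traversal in the window takes at least $k^j$ steps. This is clear for $j=0$.

Suppose that a traversal of $F_j$ is faster, and number the hubs $0,\dots,kg$. For some $i$, the part between the first visits to hubs $ig$ and $(i+1)g$ takes fewer than $k^{j-1}$ steps. By induction, this part traverses no copy of $F_{j-1}$. Whenever it enters such a copy, it must therefore return along the same spoke. It thus consists of at least $g$ consecutive moves, which is impossible. This proves the claim.

Since $k^r\le N$, the following event has negligible probability for each time $s$: a token path starts at the left terminal of $F_r$ at time $s$ and reaches the right terminal in fewer than $k^r$ steps. Consider the largest number of paths between these terminals that fit into disjoint steps of $[0,T]$. At most $T/k^r$ of them have length at least $k^r$, and the others have distinct starting times. So its expectation is at most $2T/k^r$.

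By Lemma~\ref{lem:chain}, success with probability at least $1/2$ requires $2T/k^r\ge n_0/2$. Hence $S(m)=\Omega(k^r)$. The stated bound follows from $k^r\ge k^{-7}\exp\sqrt{2\ln N\ln k}$.

\subsection{Crossing Is Fast With Node Storage}
Consider three kinds of step: across a given plain edge in a given direction, out of a given hub along any spoke, and into a given hub along any spoke. A stationary token makes each of them with probability at least $p/N$ per iteration.

Put $T=\lceil\ell\rceil g^7<N$. Each kind of step has a fixed endpoint. By Lemma~\ref{lem:heat}, given that a token makes such a step within $T$ iterations, it does so at most $1+G(T+1)\le\ell g^3$ times in expectation. The probability that no token makes it is therefore at most $\exp(-mTp/(N\ell g^3))\le e^{-g}$.

Except with negligible probability, all these steps occur in each of $O(\ell)$ consecutive windows of length $T$. Stored information then crosses any plain edge in one window. It enters a hub in one window once all the attached left terminals have it. It also passes in one window from a hub to some attached left terminal, from which plain edges lead to all the others. Thus each level of the construction costs at most $3kg$ windows in either direction, and information passes between any two nodes within $\ell$ windows.

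Run the procedure of Appendix~\ref{app:upper} with a fixed node in the role of token $1$. A good block of $O(\ell T)$ steps completes one query. The same use of Markov's inequality gives $S^{\rm node}(m)=O(\ell^2g^7)\le\ell^2\ln^{15}N$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:avg}}\label{app:avg}
Let $\phi$ be an eigenvector of $P$ with eigenvalue $\lambda\ge0$, mean $0$, and mean square $1$. Set $b=\one+\phi$, so that $f(x)-\min f=\frac12(x-1)^2$.

Suppose that $n$ tokens at node $u$ have models with sum $\Sigma$. Under either policy, the sum after the update is $(1-\eta_t)\Sigma+\eta_tnb_u$. Hence the vector
\[
y_t(u)=\frac Nm\,\E\sum_ix_t^{(i)}\one\{v_t^{(i)}=u\}
\]
satisfies $y_0=0$ and $y_{t+1}=P\bigl((1-\eta_t)y_t+\eta_tb\bigr)$, independently of $m$. Write $y_t=\alpha_t\one+\beta_t\phi$. Then
\[
\alpha_{t+1}=(1-\eta_t)\alpha_t+\eta_t,\qquad\beta_{t+1}=\lambda\bigl((1-\eta_t)\beta_t+\eta_t\bigr).
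\]
Induction gives $\beta_t\ge\lambda^t\alpha_t\ge0$. The value $y_t(u)$ is the mean model of a uniformly chosen token, given that it is at $u$. By Jensen's inequality, the expected mean-token error is at least
\[
\frac1{2N}\sum_u(y_t(u)-1)^2=\frac{(1-\alpha_t)^2+\beta_t^2}2\ge\lambda^{2t}\,\frac{(1-\alpha_t)^2+\alpha_t^2}2\ge\frac{\lambda^{2t}}4 .
\]
This proves the proposition.\hfill$\square$

\end{document}
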